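\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,theorem}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\umin}{u_{\textup{min}}}
\newcommand{\umax}{u_{\textup{max}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PneNP}{\mathrm{P}\neq\mathrm{NP}}

\title{\LARGE\bf Approximation Thresholds for Intercepting\\
Translating Targets with Variable Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a unit-speed pursuer that must intercept $n$ evaders in the plane, in any order and in minimum time. The evaders translate in one direction at known constant speeds in a fixed interval $[\umin,\umax]\subset(0,1)$. When all speeds are equal, the problem is known to have a polynomial-time approximation scheme. We determine how the best polynomial-time approximation ratio grows with the number of speeds, assuming $\PneNP$. For every set of $k$ rational speeds it is at least $k$ and at most $k(1+\umax)/(1-\umax)$. For the two speeds $\umin<\umax\le 3/5$ it is exactly $2/(1-\umin)$. If the whole interval is allowed, a ratio of $O(n)$ is achievable and $n^{1-\varepsilon}$ is not, for any $\varepsilon>0$. Linear growth in $k$ and the bounds for an interval also hold for a Manhattan pursuer.
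\end{abstract}

\section{Introduction}
We consider one pursuer and many slower evaders that translate in the positive $Y$ direction, each at a constant speed of its own. The pursuer observes the positions and speeds, and selects an order of interception so as to finish early. Translating targets model vehicles on a road, parts on conveyors and intruders approaching a boundary~\cite{smith2009,bopardikar2010}.

Bajaj, Garcia and Bopardikar~\cite{bajaj2021} introduced a game in which such evaders select their speeds cooperatively. Their bound for many evaders uses a pursuer that deals with all evaders of speed $\umax$ and then with all evaders of speed $\umin$. They name constant factor approximations, for both sides, as future work. We answer the question for the best response of a single pursuer: unless $\mathrm{P}=\mathrm{NP}$, a constant factor is possible only when the number of speeds is bounded. Moreover, handling one speed at a time is optimal among efficient algorithms up to a factor depending only on $\umax$. For two speeds not exceeding $3/5$, it is optimal with no such loss.

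\subsection{Related work}
The pursuer faces a case of the kinetic, or moving-target, traveling salesman problem. For targets with one common velocity, Chalasani and Motwani~\cite{chalasani1999} gave a constant factor algorithm. Hammar and Nilsson~\cite{hammar2002} obtained a polynomial-time approximation scheme by a linear change of coordinates, which reduces the problem to the static one~\cite{arora1998}. Helvig, Robins and Zelikovsky~\cite{helvig2003} treated targets on a line, and instances in which few targets move. Accounts of the known guarantees appear in~\cite{saller2023,philip2023}.

The closest lower bounds are also in~\cite{hammar2002}. Unless $\mathrm{P}=\mathrm{NP}$, no ratio below $2$ is achievable even with only two moving targets, and the general problem is hard within $2^{\Omega(\sqrt n)}$. These bounds concern targets whose directions may differ, and the second cannot hold in our setting by Theorem~\ref{thm:alg}. We borrow from~\cite{hammar2002} the change of coordinates and the idea of using moving targets to impose a deadline on a hard static instance. For a common direction, we know of no earlier result that rules out an approximation scheme, and of no lower bound that grows with the number of speeds.

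\subsection{Contributions}
For a set $U$ of rational speeds $v_1<\dots<v_k$ in $(0,1)$, let $\rho(U)$ be the infimum of the ratios achievable in polynomial time when all speeds belong to $U$. Assuming $\PneNP$, we prove the following.
\begin{enumerate}
\item For every $U$ (Theorems~\ref{thm:alg} and~\ref{thm:k}),
\[
k\le\frac{k-v_1}{1-v_1}\le\rho(U)\le\frac{k(1+v_k)}{(1+v_1)(1-v_k)}.
\]
Thus $\rho(U)/k\to1$ as $v_k\to0$, uniformly in $k$.
\item For two speeds, $\rho(U)=2/(1-v_1)$ under a condition that holds whenever $v_2\le3/5$ (Theorem~\ref{thm:two}).
\item If the speeds range over any fixed interval with $0<\umin<\umax<1$, however short, the ratio $O(n)$ cannot be improved to $n^{1-\varepsilon}$ (Theorem~\ref{thm:interval}).
\end{enumerate}
Theorem~\ref{thm:manhattan} gives versions of the first and third results for Manhattan pursuit.

All lower bounds come from one formation, which encodes a graph. If the graph is Hamiltonian, one pass intercepts every evader. Otherwise, a pursuer that keeps pace with the formation must leave evaders behind almost everywhere along it. Once the pursuer falls behind, the speed classes have drifted apart and must be collected separately.

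\subsection{Organization}
Section~\ref{sec:prob} defines the problem and Section~\ref{sec:alg} gives the algorithm. We build the formation in Section~\ref{sec:form} and derive the lower bounds in Section~\ref{sec:limit}. Section~\ref{sec:conc} lists what remains open.

\section{Problem formulation}\label{sec:prob}
Fix rationals $0<\umin<\umax<1$. An instance consists of $n$ evaders, each with a rational initial position $p\in\mathbb{R}^2$ and a rational speed $v\in[\umin,\umax]$. At time $t$ the evader is at $p+tu$, where $u=(0,v)$. When the speeds belong to $U=\{v_1<\dots<v_k\}$, the evaders of speed $v_j$ form \emph{class} $j$, and we write
\[
\kappa_j:=\frac{1-v_j}{1+v_j},\qquad 1>\kappa_1>\dots>\kappa_k>0.
\]

\begin{definition}[Route]
A route is a $1$-Lipschitz path $P(t)=(X(t),Y(t))$ with $P(0)=0$. An evader is \emph{intercepted} at the first time its position equals $P(t)$. The \emph{total time} $T$ of a route that intercepts all evaders is the time of its last intercept.
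\end{definition}

The pursuer can stay with any evader it has reached. Hence, for a given order, it is optimal to reach each evader as early as possible, and the resulting time can be evaluated to any accuracy in polynomial time. Let $T^*$ be the minimum total time.

\begin{problem}[Approximate pursuit]
Determine the ratios $\rho$ for which a polynomial-time algorithm finds, on every instance, an order with total time at most $\rho T^*$.
\end{problem}

\section{Pursuit Strategy}\label{sec:alg}
In this section, implied constants depend only on $\umax$.

\subsection{Single speed}
For $d=(d_x,d_y)$, define
\begin{align*}
C_vd&:=\Big(\frac{d_x}{\sqrt{1-v^2}},\frac{d_y}{1-v^2}\Big),\\
F_v(d)&:=|C_vd|+\frac{vd_y}{1-v^2}.
\end{align*}

\begin{Lemma}[Travel time~\cite{hammar2002}]\label{lem:F}
Let two evaders of speed $v$ have initial positions $p$ and $p+d$. A pursuer that is at the first can be at the second $\Delta$ time units later if and only if $\Delta\ge F_v(d)$. Moreover,
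\begin{equation}\label{eq:F}
(1-v)|C_vd|\le F_v(d)\le(1+v)|C_vd|.
\end{equation}
\end{Lemma}
\begin{proof}
The move is possible exactly when $\Delta-|d+\Delta u|\ge0$. The left side increases strictly in $\Delta$ and vanishes at $F_v(d)$. The second term of $F_v(d)$ has absolute value at most $v|C_vd|$, which gives~\eqref{eq:F}.
\end{proof}

The linear term of $F_v$ telescopes along a path. Minimizing the travel time through a class, between given endpoints, is therefore a Euclidean Hamiltonian path problem for the images under $C_v$. For each fixed $\varepsilon>0$, the latter problem, with prescribed endpoints, can be solved within a factor $1+\varepsilon$ in polynomial time~\cite{arora1998,hammar2002}.

\subsection{$k$ speeds}
Algorithm~\ref{alg} serves the classes from fastest to slowest, as is done for two classes in~\cite{bajaj2021}. It guesses the time $\tau$ and the place $z$ at which an optimal route ends, and traverses every second class backward. For each guess it adds two fictitious evaders to each class $j$. The evader $A_j$ is at the origin at time $0$, and $Z_j$ is at $z$ at time $\tau$.

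\begin{algorithm}[t]
\DontPrintSemicolon
\ForEach{guess $(\tau,z)$}{
 \For{$j=k,k-1,\dots,1$}{
  Compute a $(1+\varepsilon)$-approximate Euclidean path, in the coordinates $C_{v_j}$, from $A_j$ to $Z_j$ through class $j$.\;
  \eIf{$k-j$ is even}{
   Move straight down to $A_j$ and follow the path. Stay with $Z_j$ until at least $\tau$ has elapsed since leaving $A_j$.\;}{
   Move straight down to $Z_j$ and follow the path backward to $A_j$.\;}}}
Return the order used by the fastest of these routes.\;
\caption{Alternating Sweeps}\label{alg}
\end{algorithm}

\begin{theorem}[Upper bound on the ratio]\label{thm:alg}
For every fixed $\varepsilon>0$, Algorithm~\ref{alg} runs in polynomial time, even if $U$ is part of the input, and has ratio at most $(1+O(\varepsilon))\bar\rho(U)$, where
\[
\bar\rho(U):=(k\bmod2)+\frac{2}{1+v_1}\sum_{j:\ k-j\text{ odd}}\frac1{\kappa_j}.
\]
In particular, $\bar\rho(U)\le k/((1+v_1)\kappa_k)$, and $\bar\rho(U)=2/(1-v_1)$ when $k=2$.
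\end{theorem}
\begin{proof}
Let $R>0$ be the largest initial distance of an evader from the origin. At time $t$, any evader can be reached in a further $2(R+t)/(1-\umax)$ time units. Hence $R/2\le T^*\le2^{O(n)}R$. Let $z^*$ be the endpoint of an optimal route, so that $|z^*|\le T^*$. A geometric grid for $\tau$ and a square grid for $z$ give polynomially many guesses, one of which satisfies $T^*\le\tau\le(1+\varepsilon)T^*$ and $|z-z^*|\le\varepsilon\tau$. Fix that guess.

The optimal route starts at $A_j$, visits class $j$, and ends within distance $2\varepsilon\tau$ of $Z_j$. By Lemma~\ref{lem:F}, the computed path therefore takes time at most $(1+O(\varepsilon))\tau$ forward. By~\eqref{eq:F}, it takes at most $(1+O(\varepsilon))\tau/\kappa_j$ backward.

Define the \emph{age} $a$ as $t$ when the pursuer is at some $A_j$, and as $t-\tau$ when it is at some $Z_j$. A forward traversal increases the age by a nonnegative amount $O(\varepsilon\tau)$. A backward traversal increases it by a nonnegative amount of at most
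\[
\big(1+1/\kappa_j+O(\varepsilon)\big)\tau=\Big(\frac2{1-v_j}+O(\varepsilon)\Big)\tau .
\]
When class $j$ is finished at age $a$, the starting point for class $j-1$ lies directly below, at distance $(v_j-v_{j-1})a$. The closing speed is $1+v_{j-1}$, so the descent ends at an age $a'$ with
\begin{equation}\label{eq:descent}
(1+v_{j-1})a'=(1+v_j)a.
\end{equation}
Consequently the final age $a$ satisfies
\[
(1+v_1)a\le\sum_{j:\ k-j\text{ odd}}2\tau/\kappa_j+O(k\varepsilon\tau).
\]
The route ends at time $a$ if $k$ is even and at time $a+\tau$ if $k$ is odd. Since $\bar\rho(U)\ge k$, the claim follows.
\end{proof}

\section{Evasive Formation}\label{sec:form}
Fix a rational unit vector $w=(\alpha,-\gamma)$ with $\alpha>0$ and $\gamma\ge0$. The \emph{lag} of a route is
\[
\Lambda(t):=t-\ip{P(t)}{w}.
\]
Since $|\dot P|\le1$, we have $\dot\Lambda\ge\frac12|\dot P-w|^2\ge\frac12(\alpha-\dot X)^2$ almost everywhere. Thus the lag never decreases. By the Cauchy--Schwarz inequality, for any set $S$ of times of finite measure $|S|>0$,
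\begin{equation}\label{eq:CS}
\int_S\dot\Lambda\,dt\ge\frac1{2|S|}\Big(\alpha|S|-\int_S\dot X\,dt\Big)^2.
\end{equation}

\subsection{Single speed}
Put $\mu_v:=1+\gamma v\in[1,2)$. The move in Lemma~\ref{lem:F} increases the lag by $\mu_v\Delta-\ip dw$. The least possible increase is
\[
g_v(d):=\mu_vF_v(d)-\ip dw\ge0 .
\]
The \emph{cost} of an ordering $p_1,p_2,\dots$ of a finite set is $\sum_ig_v(p_{i+1}-p_i)$.

A \emph{grid graph} is a finite subset of $\mathbb{Z}^2$ in which points at distance one are adjacent. Deciding whether it has a Hamiltonian cycle is NP-complete~\cite{itai1982}. Fix a connected grid graph $G$ with $m\ge4$ vertices.

\begin{Lemma}[Puzzle for one speed]\label{lem:puzzle}
For each speed $v$ one can compute in polynomial time a set $Q_v$ of $O(m)$ rational points, containing $0$ and a point $z_v$ of nonnegative abscissa, and a rational $c_v\ge g_v(z_v)$, such that:
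\begin{enumerate}
\item if $G$ is Hamiltonian, some ordering of $Q_v$ from $0$ to $z_v$ has cost at most $c_v$;
\item otherwise, every ordering of $Q_v$, with any endpoints, has cost at least $c_v+1/5$.
\end{enumerate}
Also, $c_v+\operatorname{diam}Q_v\le M$ for an integer $M=O(m)$ common to all speeds. The implied constants depend only on $\umax$.
\end{Lemma}
\begin{proof}
Translate $G$ so that the leftmost vertex of its top row is $(0,0)$. Its only possible neighbors are $(1,0)$ and $(0,-1)$, so every Hamiltonian cycle uses the edge from $(0,0)$ to $(1,0)$. With $J=m$, let
\[
H:=G\cup\{(0,1),(1,1)\}\cup\{(i,2):|i|\le J\},
\]
and let $z^\pm:=(\pm J,2)$. A Hamiltonian path of $H$ from $z^-$ to $z^+$ must begin $z^-,\dots,(0,2),(0,1),(0,0)$ and end $(1,0),(1,1),(1,2),\dots,z^+$. It therefore exists if and only if $G$ is Hamiltonian.

For an ordering of $H$, consider its Euclidean length minus its net displacement in the $X$ direction. The points $z^-$ and $z^+$ are the unique leftmost and rightmost points of $H$. Hence this quantity equals $|H|-1-2J=m+2$ for a Hamiltonian path from $z^-$ to $z^+$, and is larger by at least $\sqrt2-1$ for any other ordering.

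Since $g_v(d)-\mu_v|C_vd|$ is linear in $d$, there is a vector $e$ with
\[
g_v(d)=\mu_v\big(|C_vd|-\ip{C_vd}{e}\big).
\]
From $g_v\ge0$ we get $|e|\le1$. Also $F_v(w-u)=1$, so $g_v(w-u)=0$. Thus $e$ is the unit vector along $C_v(w-u)$. Let $O_e$ be the rotation taking $(1,0)$ to $e$, and put $A:=C_v^{-1}O_e/\mu_v$. Then $g_v(Ap)=|p|-p_x$, $\|A\|\le1$, and $A(1,0)$ is a positive multiple of $w-u$.

Take $Q_v=A(H-z^-)$ and $z_v=A(z^+-z^-)$. Keeping $0$ fixed, round the coordinates upward to rationals, so finely that $g_v(z_v)$ and the cost of every ordering change by at most $0.1$. An accuracy of order $1/m$ suffices because $g_v$ is Lipschitz. Then $c_v:=m+2.1$ has the stated properties.
\end{proof}

\subsection{Two speeds}
The evaders will be placed along a \emph{reference route} $\Gamma$, whose lag we denote by $\Lambda_\Gamma$. Let $\ell$ be an integer with $M\le\alpha\ell/2$.

\begin{definition}[Block]
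Let $v\ne v'$ be speeds and let $\sigma:=1/\lceil80/(\alpha|v-v'|)\rceil$. In a block for $(v,v')$, the route $\Gamma$ makes a \emph{run} of duration $3\ell$ with velocity $w$, then a \emph{crossing}, then a second such run. The block contains the following evaders.
\begin{enumerate}
\item The \emph{puzzle} is a translate of $Q_v$ moving at speed $v$. The crossing starts at its evader $0$ and ends at its evader $z_v$. It has constant velocity and duration $(c_v+\ip{z_v}{w})/\mu_v$.
\item The middle third of each run is a \emph{gate}. For each of $\ell/\sigma+1$ equally spaced times $\tau$ spanning a gate, there are two \emph{markers}. These are evaders of speeds $v$ and $v'$ located at $\Gamma(\tau)$ at time $\tau$.
\end{enumerate}
The \emph{strip} of the block is the open interval of abscissas swept by $\Gamma$ during it. The block is \emph{cleared} once all its evaders have been intercepted.
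\end{definition}

The crossing is feasible because $c_v\ge g_v(z_v)$. It lasts at most $M$, does not move left, and increases $\Lambda_\Gamma$ by exactly $c_v$. The horizontal distance from the puzzle to either gate is at least $\alpha\ell-M\ge\alpha\ell/2$.

\begin{Lemma}[Cost of clearing a block]\label{lem:block}
Suppose $G$ is not Hamiltonian. By the time a route clears a block, it has accumulated lag at least $\alpha^2\ell/16$ while $X$ was in the strip of that block.
\end{Lemma}
\begin{proof}
Suppose first that some marker of the first gate is intercepted after some puzzle evader, or some puzzle evader after some marker of the second gate. Then there is a time interval $S$ in which $X$ stays in the strip and $\int_S\dot X\,dt\le-\alpha\ell/2$. By~\eqref{eq:CS}, the lag gained in $S$ is at least
\[
\alpha^2(|S|+\ell/2)^2/(2|S|)\ge\alpha^2\ell.
\]

Otherwise, the first gate, the puzzle and the second gate are served in that order. By Lemma~\ref{lem:puzzle}, the lag grows by at least $c_v+1/5$ between the first and last intercepts in the puzzle. The values of $\Lambda_\Gamma$ on the two gates differ by only $c_v$. As $\Lambda$ is monotone, there is a gate at all of whose intercepts $|\Lambda-\Lambda_0|\ge1/10$, where $\Lambda_0$ is the value of $\Lambda_\Gamma$ on that gate.

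We claim that any two intercepts in this gate are at least $\sigma$ apart in time. The initial positions of two markers of speed $v$ differ by a nonzero integer multiple of $\sigma(w-u)$. Since $w-u$ has negative ordinate, $F_v(u-w)\ge F_v(w-u)=1$. This proves the claim for such a pair, and likewise for speed $v'$.

Now take a marker of speed $v$ placed at time $\tau$ and intercepted at time $t=\tau+a$. On the gate, $\Gamma(\tau)-\tau w$ is a constant vector $b$, and
\[
P(t)-tw=b+a(u-w),\qquad\Lambda(t)=\Lambda_0+\mu_va.
\]
Thus $|a|\ge1/20$. Use primes for a marker of speed $v'$. The map $t\mapsto P(t)-tw$ is $2$-Lipschitz, so
\begin{align*}
2|t-t'|&\ge|a(u-w)-a'(u'-w)|\\
&\ge|a|\,\frac{|\det(u-w,u'-w)|}{|u'-w|}\ge\frac{\alpha|v-v'|}{40}.
\end{align*}
Hence $|t-t'|\ge\sigma$, as claimed.

The gate has $2\ell/\sigma+2$ markers. For $\sigma$ time units after each intercept, $X$ stays in the interval $I$ obtained by extending the horizontal range of the gate by $\sigma$ on each side. This interval lies in the strip and has length $\alpha\ell+2\sigma\le3\alpha\ell/2$. Let $S$ be the set of times, up to the clearing of the block, at which $X\in I$. Then $|S|\ge2\ell$. The integral $\int_S\dot X\,dt$ is the net change of the projection of $X$ onto $I$, so it is at most $3\alpha\ell/2\le3\alpha|S|/4$. By~\eqref{eq:CS}, the lag gained in $S$ is at least $\alpha^2|S|/32\ge\alpha^2\ell/16$.
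\end{proof}

\subsection{$k$ speeds}
The formation is specified by $w$, a list of $B$ pairs of distinct speeds from $U$, an integer $N$, and rationals $\eta\in(0,1]$ and $\varphi\in(0,1/2]$. Set
\[
\delta:=\frac{\varphi\eta\alpha^2}{96},\quad
\ell:=\Big\lceil\frac M\delta\Big\rceil,\quad
L:=\frac{6B\ell}\eta,\quad W:=NL.
\]
Note that $M\le\delta\ell\le\alpha\ell/2$.

A \emph{station} consists of $B$ consecutive blocks, one for each listed pair. Starting from the origin at time $0$, the route $\Gamma$ passes through stations $0,\dots,N-1$. After each station it moves with velocity $w$ for a further time $L-6B\ell$. Thus $\Gamma$ has velocity $w$ for a total time $W$, and its crossings take at most $NB\ell\le\eta W$. The strips of the blocks are disjoint.

\begin{Lemma}[Hamiltonian case]\label{lem:yes}
If $G$ is Hamiltonian, then $T^*\le(1+\eta)W$.
\end{Lemma}
\begin{proof}
Follow $\Gamma$, but replace each crossing by the ordering from Lemma~\ref{lem:puzzle}. Its travel time is at most $(c_v+\ip{z_v}{w})/\mu_v$. The pursuer can therefore stay with the last puzzle evader until the crossing ends, and rejoin $\Gamma$.
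\end{proof}

For the rest of this section, $G$ is not Hamiltonian and $P$ is any route that intercepts all evaders. By Lemma~\ref{lem:block}, at most $16\Lambda(t)/(\alpha^2\ell)$ blocks are cleared by time $t$. Since $16\delta W/(\alpha^2\ell)=\varphi NB<NB$, there is a first time $t_0<T$ with $\Lambda(t_0)=\delta W$, and
\begin{equation}\label{eq:cleared}
\text{at most $\varphi NB$ blocks are cleared by time $t_0$.}
\end{equation}
Call an evader a \emph{survivor} if it is intercepted after $t_0$. List the survivors in order of interception. A \emph{switch} is a pair of consecutive survivors from different classes. Let $K$ be the number of switches, and let $h$ be the least gap between speeds in $U$.

\begin{Lemma}[Number of switches]\label{lem:switch}
If $NB\ge7/(\delta h)$, then
\[
K\le\frac{100}{\alpha\delta h}\ln\frac{2T}{\delta W}.
\]
\end{Lemma}
\begin{proof}
Each evader $e$ has a time $\tau_e\le2W$ at which it is within $M$ of $\Gamma(\tau_e)$. This is the time at which it was placed if it is a marker, and the start of its crossing otherwise. Denote its speed by $v(e)$ and its intercept time by $t_e=\tau_e+a_e$. For a survivor,
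\[
\delta W\le\Lambda(t_e)\le\Lambda_\Gamma(\tau_e)+M+\mu_{v(e)}a_e .
\]
Both $M$ and $\Lambda_\Gamma(\tau_e)$ are at most $NBM\le\delta W/6$. Therefore
\begin{equation}\label{eq:age}
a_e\ge\delta W/3,\qquad t_e\le2W+a_e\le7a_e/\delta .
\end{equation}

Let $e,f$ be a switch and put $\Delta=t_f-t_e\ge0$. The abscissas of $\Gamma(\tau_e)$ and $\Gamma(\tau_f)$ differ by at most $\Delta+\alpha\ell$. So between $\tau_e$ and $\tau_f$, the route $\Gamma$ has velocity $w$ for a time $R\le\Delta/\alpha+\ell$. In that period it meets at most $1+R/(6\ell)$ crossings, each lasting at most $\ell$. It follows that
\begin{align*}
|\tau_e-\tau_f|&\le2\Delta/\alpha+3\ell,\\
|a_e-a_f|&\le3\Delta/\alpha+3\ell .
\end{align*}
Comparing the ordinates of the two intercepts gives
\[
|a_ev(e)-a_fv(f)|\le\Delta+|\tau_e-\tau_f|+\ell\le3\Delta/\alpha+4\ell .
\]
Together, these yield $a_eh\le6\Delta/\alpha+7\ell$. By~\eqref{eq:age} and the hypothesis, $a_eh\ge2\delta hNB\ell\ge14\ell$. Hence
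\[
\Delta\ge\alpha ha_e/12\ge\alpha\delta h\,t_e/84 .
\]
Each switch thus multiplies the elapsed time by at least $1+\alpha\delta h/84$. Finally, $t_0\ge\delta W/2$ because $\Lambda(t)\le2t$, and the bound follows.
\end{proof}

Any subsequence of the survivors also changes class at most $K$ times.

\section{Fundamental Limit}\label{sec:limit}
We now bound $T/W$ from below when $G$ is not Hamiltonian. By Lemma~\ref{lem:yes}, a bound $T\ge\rho W$ shows that any algorithm with ratio below $\rho/(1+\eta)$ decides Hamiltonicity.

\subsection{$k$ speeds}\label{sec:k}
Fix $U$ with $k\ge2$ and a rational $\eta\le1/10$. List all $B=\binom k2$ pairs of speeds, set $\varphi=\eta/B$, and choose $w$ with $\gamma\ge1-\eta$. The bounds to be proved here and in Section~\ref{sec:two} do not exceed $kW/(1-v_1)$, so we may assume $T\le kW/(1-v_1)$. The bound of Lemma~\ref{lem:switch} is then independent of $N$ and $G$. Choose $N$, depending only on $U$ and $\eta$, so large that the lemma applies and
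\begin{equation}\label{eq:N}
K+2\le\eta N .
\end{equation}
The formation has $O(m)$ evaders and is computable in polynomial time. Constants implied by $O(\eta)$ will depend only on $U$.

The functions $q:=(t+Y)/2$ and $r:=(t-Y)/2$ start at zero, never decrease, and sum to $t$. Define
\[
s_j:=r-\kappa_jq=\frac{v_jt-Y}{1+v_j},\qquad\theta:=r+\kappa_1q .
\]
Then $s_1\le s_j\le r$, and for $t\le t'$,
\begin{equation}\label{eq:clock}
|s_j(t')-s_j(t)|\le\theta(t')-\theta(t).
\end{equation}
The \emph{level} of a class $j$ evader with initial ordinate $y$ is $-y/(1+v_j)$. When the evader is intercepted, $s_j$ equals its level.

\begin{Lemma}[Levels of the stations]\label{lem:levels}
An evader in station $i$ has level within $2\eta(i+1)L\le2\eta W$ of $iL$. For two evaders of one class in stations $i<i'$, the difference of their levels is within $4\eta(i'-i)L$ of $(i'-i)L$.
\end{Lemma}
\begin{proof}
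Evaluate $s_j$ along $\Gamma$. It is $1$-Lipschitz, and its slope is $(v_j+\gamma)/(1+v_j)\in[1-\eta,1]$ when the velocity is $w$. The crossings of a station last at most $B\ell=\eta L/6$. So from the start of one station to the start of the next, $s_j$ grows by $L$, with an error of at most $7\eta L/6$. A station lasts at most $7B\ell$. Hence the level of each of its class $j$ evaders is within $8B\ell=4\eta L/3$ of the value of $s_j$ at its start. Adding the errors proves both claims.
\end{proof}

\begin{theorem}[Lower bound for $k$ speeds]\label{thm:k}
For every set of $k\ge2$ rational speeds in $(0,1)$ and every $\varepsilon>0$, it is NP-hard to approximate $T^*$ within
\[
\frac{k-v_1}{1-v_1}-\varepsilon .
\]
\end{theorem}
\begin{proof}
Let $G$ be non-Hamiltonian and put $\theta_0=\theta(t_0)$. By~\eqref{eq:clock}, evaders intercepted by time $t_0$ have level at most $\theta_0$. By Lemma~\ref{lem:levels}, they belong to at most $\theta_0/L+2\eta N+1$ stations. Every other station has survivors in all $k$ classes.

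If two classes have no survivor in a station, then the block of that pair has been cleared by time $t_0$. By~\eqref{eq:cleared}, all but at most $\eta N$ stations therefore have survivors in at least $k-1$ classes.

Select one survivor of each class in each station, whenever there is one. The number selected is at least
\[
kN-\theta_0/L-(k+1)\eta N-1 .
\]
List them in order of interception. By~\eqref{eq:N}, at least $(k-(k+2)\eta)N-\theta_0/L$ consecutive pairs belong to one class, and hence to different stations. By Lemma~\ref{lem:levels} and~\eqref{eq:clock}, $\theta$ grows by at least $(1-4\eta)L$ across each such pair. Adding $\theta_0$ gives
\begin{equation}\label{eq:theta}
\theta(T)\ge(1-4\eta)\big(k-(k+2)\eta\big)W .
\end{equation}
At the last intercept, $s_1(T)\le(1+2\eta)W$ by Lemma~\ref{lem:levels}. The identity $(1-v_1)t=\theta-v_1s_1$ now gives
\[
T\ge\Big(\frac{k-v_1}{1-v_1}-O(\eta)\Big)W .
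\]
Taking $\eta$ small completes the reduction.
\end{proof}

For odd $k$, the ratio $\bar\rho(U)$ exceeds this bound by a factor of at most $\kappa_1/\kappa_k$. The two bounds thus also meet in the limit as the speeds approach any common value in $(0,1)$.

\subsection{Two speeds}\label{sec:two}
For two speeds we improve the count. A descent through levels that are never revisited must serve both classes, which requires many switches. This forces the pursuer to travel back upward.

\begin{theorem}[Exact threshold for two speeds]\label{thm:two}
For rational speeds $0<v_1<v_2<1$ and every $\varepsilon>0$, it is NP-hard to approximate $T^*$ within
\[
1+\min\Big\{\frac1{\kappa_1},\frac{1+\kappa_1}{2\kappa_1-\kappa_2}\Big\}-\varepsilon .
\]
Consequently, if $\PneNP$ and $\kappa_2\ge\kappa_1(1-\kappa_1)$, then
\[
\rho(\{v_1,v_2\})=\frac2{1-v_1}.
\]
The condition on the speeds holds whenever $v_2\le3/5$.
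\end{theorem}
\begin{proof}
Use the formation of Section~\ref{sec:k} with $G$ non-Hamiltonian, and put $D:=(1-3\eta)W$. Lemma~\ref{lem:levels}, with~\eqref{eq:cleared} and~\eqref{eq:N}, gives two facts.

\noindent\textbf{(a)} Each class has an evader of level at least $D$. Every open subinterval of $(0,D)$ of length at least $2L$ contains the level of an evader of each class.

\noindent\textbf{(b)} One of the stations $0,\dots,\lfloor\eta N\rfloor$ has a survivor. Hence $s_1\le3\eta W$ at some time in $(t_0,T]$.

Call $a\in(0,D)$ \emph{recrossed} if $s_1(t)>a>s_1(t')$ for some $t<t'\le T$. Otherwise call $a$ a \emph{cut}. For a cut, let $t_a:=\inf\{t:s_1(t)>a\}$, which exists by (a). Then $s_1\le a$ on $[0,t_a]$ and $s_1\ge a$ on $[t_a,T]$. The difference $s_2-s_1=(\kappa_1-\kappa_2)q$ never decreases. Therefore $s_2\le s_2(t_a)$ on $[0,t_a]$ and $s_2\ge s_2(t_a)$ on $[t_a,T]$. Call the cut \emph{inner} if $s_2(t_a)\le D$, and \emph{outer} otherwise.

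We first show that the inner cuts have measure at most $7\eta W$. Let $a<a'$ be inner cuts with $a>3\eta W$ and $a'-a\ge2L$. By (b), $t_a>t_0$. By (a), some class $1$ evader has its level in $(a,a')$, and some class $2$ evader has its level in $(s_2(t_a),s_2(t_{a'}))$. Both must be intercepted during $(t_a,t_{a'})$, so that time interval contains a switch. Thus any $2L$-separated set of inner cuts above $3\eta W$ has at most $K+1$ elements. Taking a maximal such set bounds the measure of all inner cuts by $3\eta W+4L(K+1)\le7\eta W$.

The total decrease of a Lipschitz function equals the integral, over all values, of the number of downward crossings of that value (Banach's indicatrix formula). As $s_1=r-\kappa_1q$, the values recrossed by time $t$ have measure at most $\kappa_1q(t)$.

\noindent\textbf{Case 1: there is no outer cut.} Then $\kappa_1q(T)\ge D-7\eta W$. Also $r(T)\ge D$ by (a). Hence
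\[
T=r(T)+q(T)\ge\big(1+1/\kappa_1-O(\eta)\big)W .
\]

\noindent\textbf{Case 2: there is an outer cut.} Choose one, $a$, within $\eta W$ of the infimum of the outer cuts. All of $(0,a)$ is recrossed, except for a set of measure at most $8\eta W$. These recrossings occur before $t_a$. Therefore
\begin{align*}
\kappa_1q(t_a)&\ge a-8\eta W,\\
(\kappa_1-\kappa_2)q(t_a)&=s_2(t_a)-a>D-a .
\end{align*}
Adding gives $q(t_a)\ge(D-8\eta W)/(2\kappa_1-\kappa_2)$. By (a), $s_1(t)=D$ at some $t\in[t_a,T]$. Since $t=s_1+(1+\kappa_1)q$,
\begin{align*}
T&\ge D+(1+\kappa_1)q(t_a)\\
&\ge\Big(1+\frac{1+\kappa_1}{2\kappa_1-\kappa_2}-O(\eta)\Big)W .
\end{align*}

Taking $\eta$ small proves the hardness. The minimum in the statement equals $1/\kappa_1$ exactly when $\kappa_2\ge\kappa_1(1-\kappa_1)$, and $1+1/\kappa_1=2/(1-v_1)$ matches Theorem~\ref{thm:alg}. Finally, $v_2\le3/5$ gives $\kappa_2\ge1/4\ge\kappa_1(1-\kappa_1)$.
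\end{proof}

\subsection{An interval of speeds}
We next let $k$ grow with $m$. To keep $n$ close to $k$, we list only a matching of the speeds.

\begin{theorem}[Interval of speeds]\label{thm:interval}
Let the speeds be arbitrary rationals in $[\umin,\umax]$. A ratio of $O(n)$ is achievable in polynomial time. For every $\varepsilon>0$, approximating $T^*$ within $n^{1-\varepsilon}$ is NP-hard. Under the Exponential Time Hypothesis~\cite{impagliazzo2001}, there is a constant $c$ such that no polynomial-time algorithm has ratio $O(n/(\log n)^c)$.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:alg} with $k\le n$. For the others, let $k\ge4$ be even, and let constants depend only on $\umin$ and $\umax$. Put $h=(\umax-\umin)/(k-1)$ and $v_j=\umin+(j-1)h$. List the $B=k/2$ pairs $(v_j,v_{j+k/2})$. Take $w=(1,0)$, $\eta=1$ and $\varphi=1/2$, so that $\delta=1/192$ and $\ell=O(m)$. Paired speeds differ by at least $(\umax-\umin)/2$. Hence $1/\sigma=O(1)$, and each block has $O(m)$ evaders. Let $N=\lceil C\ln k\rceil$ for a large constant $C$. Then
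\[
k\le n=O(mk\log k).
\]

Suppose that $G$ is not Hamiltonian and $T\le kW/16$. For large $C$, Lemma~\ref{lem:switch} applies and gives $K\le19200\,h^{-1}\ln(24k)$. Enlarging $C$ ensures $K+2\le Nk/8$. By~\eqref{eq:cleared}, at least $Nk/4$ blocks have a survivor. Select one from each of them. In order of interception, more than $Nk/8$ consecutive pairs of selected evaders belong to one class.

Each class occurs in just one block per station. The two evaders of such a pair are therefore separated by at least $B-1$ whole strips, whose total width is at least $6(B-1)\ell\ge L/2$. This gives $T>NkL/16=kW/16$, a contradiction.

Thus $T^*>kW/16$ if $G$ is not Hamiltonian, while $T^*\le2W$ if it is. A ratio of $k/32$ would distinguish the two cases. For $k=2m^{\lceil2/\varepsilon\rceil}$ the reduction is polynomial, and $n^{1-\varepsilon}\le k/32$ for large $m$.

Finally, a 3-SAT formula in $\nu$ variables reduces to a grid graph with $m=\nu^{O(1)}$ vertices. Take $k=2^{\lceil\sqrt\nu\rceil}$. Then $n\le k(\log k)^{O(1)}$, so $n/(\log n)^c=o(k)$ for a large constant $c$. A polynomial-time algorithm with such a ratio would decide 3-SAT in time $2^{O(\sqrt\nu)}$, contrary to the hypothesis.
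\end{proof}

\subsection{Manhattan pursuit}
Now restrict the pursuer to $|\dot X|+|\dot Y|\le1$. Solving $|d_x|+|d_y+v\Delta|\le\Delta$ shows that the travel time becomes
\[
\hat F_v(d)=\max\Big\{\frac{|d_x|+d_y}{1-v},\frac{|d_x|-d_y}{1+v}\Big\}.
\]
This time is attained by the simple Manhattan pursuit of~\cite{bajaj2021}, which moves horizontally and then vertically. The optimum is thus the total time of that strategy under the best order.

\begin{theorem}[Manhattan pursuer]\label{thm:manhattan}
For a Manhattan pursuer and $k$ speeds, a ratio of $O(k)$ is achievable in polynomial time, with a constant depending only on $\umax$. For every set of $k\ge2$ rational speeds in $(0,1)$ and every $\varepsilon>0$, the ratio $k-\varepsilon$ is NP-hard. Theorem~\ref{thm:interval} also holds for this pursuer.
\end{theorem}
\begin{proof}
Execute the route selected by Algorithm~\ref{alg} with Manhattan moves. Since $\hat F_{v_j}\le\sqrt2F_{v_j}/\kappa_j$, each traversal is longer by a bounded factor. The descents are vertical, and by~\eqref{eq:descent} they together multiply the elapsed time by at most $2$. The Manhattan optimum is at least the Euclidean one, so the ratio is $O(k)$.

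For the lower bounds, take $w=(1,0)$ and $g_v(d)=\hat F_v(d)-d_x$. We reprove Lemma~\ref{lem:puzzle} for this cost. Let $\kappa=(1-v)/(1+v)$ and $A(i,j)=((1-v)i,(1-v^2)j)$. Then $g_v(Ap)=f(p)-\psi(p)$, where
\begin{align*}
f(i,j)&=\max\{|i|+j,\ \kappa|i|-j\},\\
\psi(i,j)&=(1-v)i-vj .
\end{align*}
The function $f$ equals $1$ on the four unit vectors of $\mathbb{Z}^2$ and is at least $1+\kappa$ on all its other nonzero vectors. Build $H$ with $J=\lceil(m+2)/(1-\umax)\rceil$. Then $z^-$ minimizes and $z^+$ maximizes the linear function $\psi$ on $H$, each with a margin of at least $1-v\ge\kappa$. So an ordering of $AH$ costs $c':=|H|-1-2J(1-v)$ if it comes from a Hamiltonian path from $z^-$ to $z^+$, and at least $c'+\kappa$ otherwise. The lemma holds with $Q_v=A(H-z^-)/\kappa$, $z_v=A(z^+-z^-)/\kappa$ and $c_v=c'/\kappa$.

With this puzzle, $\Gamma$ and the route of Lemma~\ref{lem:yes} are Manhattan routes. Every Manhattan route is also a Euclidean route. Hence the proofs of Lemmas~\ref{lem:block} and~\ref{lem:switch} and of Theorem~\ref{thm:interval} apply unchanged.

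For the bound $k-\varepsilon$, use the other parameters of Section~\ref{sec:k}. Replace each $s_j$ by $X$, the level of an evader by its abscissa, and $\theta$ by $t$. Inequality~\eqref{eq:clock} still holds. So does Lemma~\ref{lem:levels}, because $X$ has slope $1$ when the velocity is $w$. The count leading to~\eqref{eq:theta} then gives $T\ge(k-O(\eta))W$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
Assuming $\PneNP$, the best polynomial-time ratio for intercepting translating targets grows linearly with the number of their speeds, when $\umax<1$ is fixed. Serving one class at a time achieves this growth, and attains the exact threshold for two speeds up to $3/5$. A full interval of speeds excludes every ratio $n^{1-\varepsilon}$.

We have not determined the exact value of $\rho(U)$ for $k\ge3$, or for two speeds with $\kappa_2<\kappa_1(1-\kappa_1)$. Our ratios compare the pursuer with its best response to given speeds. They do not settle whether the evaders can efficiently choose speeds that maximize $T^*$ within a constant factor. The case of several pursuers also remains open.

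\end{document}
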